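# Lower Bounds on Semidefinite Formulations of Robust Least Squares Under a Fixed Number of Bounded Data Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large a semidefinite program (SDP) must be in order to represent the worst-case cost of a least squares (LS) problem with a fixed number of independent norm-bounded perturbations. For one real or two complex perturbations, the S-procedure gives a small exact SDP. For any fixed number, the cost can still be evaluated in polynomial time. We show that the S-procedure nevertheless has no general replacement of polynomial size. For a robust matrix inequality with two real or three complex blocks of large order $N$, every SDP description with error $1/N$ has size at least $\exp(N^{c})$, where $c>0$ is an absolute constant. The same bound holds, at relative error $N^{-3}$, for two LS problems of dimensions polynomial in $N$. The first is real multiple-output LS in the spectral norm, with one structured perturbation of the data matrix and one of the outputs. The second is single-output LS with three real or four complex structured perturbations, under either the residual or the linearized regret criterion. Conversely, for single-output problems with any fixed number of perturbations, we construct SDPs of relative error $\varepsilon$ whose size is $\exp(\varepsilon^{-O(1)})$ times a cubic polynomial in the dimensions.

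## 1. Introduction

We consider the estimation of a deterministic vector when the data matrix and the output are known only up to bounded perturbations. A standard approach is to minimize the worst-case residual [1]. A less conservative one is to minimize the worst-case regret relative to the best LS fit in hindsight [2, 3]; see [4] for a recent distributional version. In [1–3], the worst case is eliminated by a linear matrix inequality (LMI), so that the estimate is obtained from a single SDP.

Vanli, Donmez and Kozat [3] carry out this program for a linearized regret with two independent perturbations. Their main tool, [3, Proposition 1], converts a robust matrix inequality with two norm-bounded blocks into one LMI. It rests on the losslessness of the S-procedure for two complex quadratic constraints [5, 6], and they point out that the argument fails over the reals [3, Remarks 1 and 5]. The failure of one argument leaves open whether another SDP of moderate size would serve, at least to high accuracy. Computational complexity gives no reason to doubt this, since quadratic optimization with a fixed number of constraints is solvable in polynomial time [7–9].

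In this paper, we show that no such replacement for the two-block result exists over the reals. The bound is unconditional and allows arbitrary auxiliary variables and real coefficients.

Several earlier results limit the expressive power of SDPs. Scheiderer [10] showed that some convex semialgebraic sets have no exact SDP description. Lee, Raghavendra and Steurer [11] proved superpolynomial size bounds for combinatorial problems, and these have recently been strengthened and extended [12–14]. An exponential bound has also been obtained for the perfect matching polytope [15], so ours is not the first separation between SDP size and polynomial time. The size bounds in these works concern problems with a growing number of constraints. To our knowledge, no superpolynomial bound at inverse polynomial accuracy was known for a fixed number of quadratic constraints. The work closest in method is [13], from which we take the idea of writing a smoothed positive semidefinite function as a square plus a positive remainder. The noise used there acts on all coordinates. Ours has to stay in a subspace of very small dimension, and handling this is the main new step.

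We establish the following results. *i)* A robust matrix inequality with two real or three complex blocks can require SDPs of size $\exp(N^c)$. With fewer blocks a small exact SDP exists, so this threshold is sharp. *ii)* The same bound holds for single-output structured LS with three real or four complex perturbations. *iii)* For single-output LS with any fixed number of perturbations, every fixed relative accuracy is attained by an SDP of polynomial size. This extends [3, Theorem 3] to real data, up to the chosen accuracy. *iv)* With multiple outputs and the spectral norm, two real perturbations already force size $\exp(N^c)$, while the complex problem has a small exact SDP.

Our lower bounds do not cover single-output LS with exactly two real or three complex perturbations. For those cases we prove only the upper bound.

Section 2 describes the problem. Section 3 presents the basic lower bound and its consequence for robust matrix inequalities. Sections 4 and 5 treat single-output and multiple-output estimation, and Section 6 concludes. The basic lower bound is proved in Appendix A.

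## 2. System Overview

### 2.1. Notation

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and we put
$$\nu=3\ \text{ if }\mathbb F=\mathbb R,\qquad \nu=4\ \text{ if }\mathbb F=\mathbb C .$$
We write $A^H$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The relation $A\succeq0$ means that $A$ is positive semidefinite (PSD). Over $\mathbb R$, Hermitian means symmetric. A vector $\zeta\in\mathbb F^{\nu N}$ is split into blocks $\zeta_1,\dots,\zeta_\nu\in\mathbb F^N$. Unless stated otherwise, $C,c>0$ and the constants in $O(\cdot)$ are absolute, and they may change from line to line.

### 2.2. Problem Description

Let $H\in\mathbb F^{m\times n}$ have full column rank and let $y\in\mathbb F^m$. The perturbed data are
$$\tilde H=H+\sum_{j=1}^p\alpha_jH_j,\qquad \tilde y=y+\sum_{j=1}^p\alpha_jy_j .$$
The coordinates of $\alpha\in\mathbb F^p$ are divided into $k$ groups, and each group ranges independently over its Euclidean unit ball. The estimator minimizes
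$$\phi(x)=\max_\alpha\ \big\{\|\tilde y-\tilde Hx\|^2-\lambda(\alpha)\big\}. \tag{1}$$
The *residual criterion* has $\lambda=0$. In the *linearized regret criterion*, $\lambda$ is the first order Taylor polynomial at $\alpha=0$ of $\min_w\|\tilde y-\tilde Hw\|^2$. The structured problem of [3] has $k=2$, with one group acting on $H$ and the other on $y$.

An *SDP formulation of size $s$* is a function
$$\psi(x)=\inf\{\gamma:\ F(x,\gamma,\tau)\succeq0\ \text{for some }\tau\}, \tag{2}$$
where $F$ is a real-affine map into the real symmetric $s\times s$ matrices. The coefficients of $F$ may depend on the data in any way, and the number of auxiliary variables $\tau$ is unrestricted. Linear equality constraints are allowed at no cost. Several LMIs count as one block diagonal LMI, and a complex LMI counts twice its order. The SDPs of [3] have the form (2). Affine substitutions for $x$ and increasing affine changes of $\psi$ do not increase the size.

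We say that $\psi$ has *relative error* $\varepsilon$ if $|\psi(x)-\phi(x)|\le\varepsilon\phi(x)$ for all $x$. Our question is how small $s$ can then be.

For fixed $k$, the maximization in (1) has a fixed number of quadratic constraints. It can therefore be solved to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$ [9]. The same is true of the other worst-case costs considered below.

## 3. Quadratic Forms and Robust Matrix Inequalities

All our lower bounds are derived from the function
$$\sigma(X)=\max_{\zeta\in\mathcal M}\zeta^HX\zeta,\qquad \mathcal M=\{\zeta\in\mathbb F^{\nu N}:\|\zeta_1\|=\dots=\|\zeta_\nu\|=1\},$$
defined on Hermitian matrices $X$. We first turn a formulation of $\sigma$ into a bounded PSD factorization. This step is standard [16, 17], and we include its proof.

**Lemma 1.** *Let $0<\varepsilon\le1$, and let $\psi$ be a formulation of size $s$ with $|\psi(X)-\sigma(X)|\le\varepsilon$ for $\|X\|\le1$. Let $\mathcal M_0\subset\mathcal M$ be finite. Then there are real PSD matrices $A(X)$ and $B(\zeta)$ of order $s'\le s+4\nu N+1$ such that, for $\|X\|\le1$ and $\zeta\in\mathcal M_0$,*
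$$\big|\mathrm{Tr}(A(X)B(\zeta))-(\sigma(X)-\zeta^HX\zeta)\big|\le3\varepsilon,\qquad \|A(X)\|\le Cs',\qquad B(\zeta)\preceq I .$$

**Proof of Lemma 1.** Append the constraints $-I\preceq X\preceq I$ to (2). Restrict the variables to the affine hull of the feasible set, and compress the LMI to its range at a relative interior point. The resulting LMI $F'\succeq0$ has the same feasible set and is strictly feasible.

For each $\zeta\in\mathcal M_0$, the affine function $\gamma+\varepsilon-\zeta^HX\zeta$ is nonnegative on this set. By SDP duality, it equals $\mathrm{Tr}(\mathrm{diag}(F',1)B(\zeta))$ for some $B(\zeta)\succeq0$. For each $X$, choose a feasible point with $\sigma(X)-\varepsilon\le\gamma\le\sigma(X)+2\varepsilon$, and let $A(X)$ be $\mathrm{diag}(F',1)$ at that point. This gives the first inequality, and all the traces are at most $2\nu+3$.

Next, compress all matrices to the sum of the ranges of the $B(\zeta)$, whose dimension we call $s'$. Let $\bar B$ maximize the determinant on the convex hull of the $B(\zeta)$. Replace $B$ by $\bar B^{-1/2}B\bar B^{-1/2}$ and $A$ by $\bar B^{1/2}A\bar B^{1/2}$, so that $\bar B=I$. Differentiating $\log\det((1-t)I+tB(\zeta))$ at $t=0$ gives $\mathrm{Tr}\,B(\zeta)\le s'$. Since $I$ lies in the convex hull, $\mathrm{Tr}\,A(X)\le2\nu+3$. Dividing $B$ by $s'$ and multiplying $A$ by $s'$ completes the proof. □

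The next two lemmas give an example in fixed dimension that sums of squares approximate slowly. The obstruction is a cusp, as in Stengle's degree lower bound [18].

**Lemma 2.** *There are invertible matrices $E_1,\dots,E_\nu\in\mathbb F^{4\times4}$, a Hermitian form $f$ on $\mathbb F^4$, and a trigonometric polynomial curve $v(\theta)$ of degree two such that*
$$\|E_iv(\theta)\|=1\ \text{ for all }i,\qquad f(v(\theta))=1-\cos\theta,\qquad v'(0)=0, \tag{3}$$
*and, for every $v\in\mathbb F^4$,*
$$f(v)\ge-C\|v\|^{4/3}\max_i\big|\|E_iv\|^2-\|E_\nu v\|^2\big|^{1/3}. \tag{4}$$

**Proof of Lemma 2.** For $v=(t,x,w,z)$, let $f=\mathrm{Re}(t\bar x)$ and
$$q_1=|x|^2-\mathrm{Re}(\bar tw),\qquad q_2=|z|^2+|w|^2-2\,\mathrm{Re}(\bar xw),\qquad q_3=\mathrm{Im}(\bar tw).$$
Over $\mathbb R$, the form $q_3$ vanishes identically. The form
$$q_0=2q_1+q_2+3|t|^2=|z|^2+|w-x-t|^2+|x-t|^2+|t|^2$$
is positive definite. Hence, for a small constant $a>0$, there are invertible matrices with $\|E_\nu v\|^2=q_0/3$ and $\|E_iv\|^2=q_0/3+aq_i$ for $i<\nu$.

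Take $v(\theta)=(1,x,x^2,x\sin\theta)$ with $x=1-\cos\theta$. On this curve $q_1=q_2=q_3=0$ and $q_0=3$, and (3) follows.

For a general $v$, we have $\bar tw=|x|^2-q_1+\mathrm iq_3$, and therefore
$$|t|^2\,\mathrm{Re}(\bar xw)=f|x|^2+\mathrm{Re}\big(t\bar x(-q_1+\mathrm iq_3)\big).$$
Since $2\,\mathrm{Re}(\bar xw)\ge-|q_2|$, we obtain $f|x|^2\ge-3\|v\|^2\max_{i\ge1}|q_i|$. If $f<0$, then
$$|f|^3\le|f||x|^2|t|^2\le3\|v\|^4\max_{i\ge1}|q_i|,$$
which proves (4). □

**Lemma 3.** *Let $g(\theta)$ be a real vector-valued trigonometric polynomial of degree at most $d\ge1$, with $g'(0)=0$. Then*
$$\frac1{2\pi}\int_0^{2\pi}\big|\|g(\theta)\|^2-(1-\cos\theta)\big|\,d\theta\ \ge\ \frac1{240\,d^5}.$$

**Proof of Lemma 3.** Let $\Delta=\|g\|^2-(1-\cos\theta)$ and $\delta=\sup|\Delta|$. The polynomial $\Delta$ has at most $5d$ Fourier coefficients, each bounded by the mean of $|\Delta|$. It therefore suffices to prove $\delta\ge1/(48d^4)$, and we may assume $\delta\le1/(8d^2)$.

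Bernstein's inequality gives $|\Delta''(0)|\le4d^2\delta\le1/2$ and $\|g''(0)\|\le\sqrt3\,d^2$. Since $g'(0)=0$ and $\|g(0)\|\le\sqrt\delta$,
$$\tfrac12\le(\|g\|^2)''(0)=2\langle g(0),g''(0)\rangle\le2\sqrt{3\delta}\,d^2 .$$
This is the required bound on $\delta$. □

We can now state the basic lower bound.

**Theorem 1.** *For all sufficiently large $N$, every SDP formulation $\psi$ satisfying*
$$|\psi(X)-\sigma(X)|\le N^{-1/3}\qquad\text{for all Hermitian }X\text{ with }\|X\|\le1$$
*has size at least $\exp(N^{1/600})$.*

Theorem 1 is proved in Appendix A. We have not tried to optimize the exponents.

**Remark 1.** The idea is to append one common vector $b$ to each of $E_1v,\dots,E_\nu v$, and then to embed the $\nu$ resulting vectors randomly in $\mathbb F^N$. The vector $b$ cancels from the differences of squared norms in (4), so it can be randomized without destroying the example. We show that averaging over $b$ turns a factorization of size $s$ into an approximate sum of squares of degree polynomial in $\log(sN)$. Lemma 3 then forces $s$ to be large.

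Our first consequence concerns the robust matrix inequality of [3, Proposition 1]. Let $P_i$ be the matrix with $P_i\zeta=\zeta_i$.

**Corollary 1.** *Let $\mathcal K$ be the set of Hermitian matrices $M$ of order $\nu N$ such that*
$$M\succeq\sum_{i=1}^{\nu-1}\big(P_i^HZ_iP_\nu+P_\nu^HZ_i^HP_i\big)\qquad\text{for all }Z_i\in\mathbb F^{N\times N}\text{ with }\|Z_i\|\le1 .$$
*Suppose that $\mathcal K'$ is described by an LMI with auxiliary variables and that $\mathcal K+N^{-1}I\subseteq\mathcal K'\subseteq\mathcal K$. For all sufficiently large $N$, this LMI has size at least $\exp(N^{1/600})$.*

**Proof of Corollary 1.** The function $\psi(X)=\inf\{\gamma:\gamma I-X\in\mathcal K'\}$ is within $1/N$ of
$$\phi(X)=\max_{\|u\|=1}\Big\{u^HXu+2\sum_{i<\nu}\|u_i\|\|u_\nu\|\Big\}.$$
Put $X_0=-\sum_{i<\nu}(P_i^HP_i+P_\nu^HP_\nu)$. For $\|X\|\le1$ and $\mu>0$,
$$\phi(X_0+\mu X)=\max_{\|u\|=1}\Big\{\mu\,u^HXu-\sum_{i<\nu}(\|u_i\|-\|u_\nu\|)^2\Big\}.$$
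The last sum vanishes on $\mathcal M/\sqrt\nu$ and is at least $cr^2$ at distance $r$ from that set. Since $C\mu r-cr^2\le O(\mu^2)$, the maximum equals $\mu\sigma(X)/\nu+O(\mu^2)$. With $\mu=N^{-1/2}$, the formulation $\nu\psi(X_0+\mu X)/\mu$ is within $O(N^{-1/2})$ of $\sigma(X)$, and Theorem 1 applies. □

**Remark 2.** Corollary 1 uses two real or three complex blocks. With one real or two complex blocks, the S-procedure gives an exact LMI of size $O(N)$ [3, 6]. The lower bound thus starts at the first number of blocks for which the S-procedure can be lossy.

## 4. Structured Robust Least Squares Estimation

We now return to (1). The following instances have zero–one data, and their perturbed data matrices are uniformly well conditioned.

**Theorem 2.** *Fix $k\ge\nu$. For all sufficiently large $N$, there is an instance of (1) with $p=O(N)$ and $m,n=O(N^2)$ for which every SDP formulation of relative error $N^{-3}$ has size at least $\exp(N^{1/600})$. This holds for both the residual and the linearized regret criteria.*

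**Proof of Theorem 2.** Additional groups can be given zero coefficients, so let $k=\nu$, with groups of length $N$. Write $x=\mathrm{vec}(\Theta)$ with $\Theta\in\mathbb F^{\nu N\times\nu N}$, and define
$$\tilde Hx=\begin{bmatrix}\mathrm{vec}(\Theta)\\ \Theta\alpha\end{bmatrix},\qquad \tilde y=y=\begin{bmatrix}\mathrm{vec}(I)\\0\end{bmatrix}. \tag{5}$$
The singular values of $\tilde H$ lie in $[1,\sqrt{1+\nu}]$. The optimal squared residual is a smooth nonnegative function of $\alpha$ that vanishes at $\alpha=0$. Its first order Taylor polynomial is therefore zero, and the two criteria coincide.

By convexity, the maximum over $\alpha$ is attained on $\mathcal M$. For Hermitian $X$ with $\|X\|\le1$ and $\mu>0$, it follows that
$$\phi(\mathrm{vec}(I+\mu X))=\mu^2\|X\|_F^2+\max_{\alpha\in\mathcal M}\|(I+\mu X)\alpha\|^2=\nu+2\mu\sigma(X)+O(\mu^2N).$$
Take $\mu=N^{-2}$. If $\psi$ has relative error $N^{-3}$, then $(\psi(\mathrm{vec}(I+\mu X))-\nu)/(2\mu)$ is within $O(1/N)$ of $\sigma(X)$. Theorem 1 gives the result. □

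**Remark 3.** The bound also applies to an SDP that only returns the optimal worst-case residual, with relative error $N^{-3}$ for every $y$, provided that $y$ enters only its constraints and does so affinely. To see this, replace the upper blocks in (5) by $N^2\mathrm{vec}(\Theta)$ and $N^2\mathrm{vec}(\Theta_0)$. The function $\max_\alpha\|\Theta\alpha\|$ is $\sqrt\nu$-Lipschitz, so the optimal value is $(1+O(N^{-4}))\max_\alpha\|\Theta_0\alpha\|^2$. The proof above then applies with $\Theta_0=I+\mu X$.

We next give an upper bound for every fixed number of groups.

**Theorem 3.** *Fix $k\ge1$ and let $0<\varepsilon<1$. Every instance of (1), over either field and under either criterion, has an SDP formulation with $\phi\le\psi\le(1+\varepsilon)\phi$ and size at most*
$$2m+p^3\exp(C_k\,\varepsilon^{-2k-7}),$$
*where $C_k$ depends only on $k$.*

**Proof of Theorem 3.** In this proof, constants may depend on $k$. Separating real and imaginary parts reduces the problem to $\mathbb F=\mathbb R$ and doubles the dimensions.

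The expression maximized in (1) is a convex quadratic in $\alpha$. Write it as $\zeta^TM(x)\zeta$, where $\zeta=(1,\alpha)$ and $M(x)=G(x)^TG(x)-K$, with $G$ affine and $K$ constant. Then $\phi(x)$ is the maximum of this form over a product $\mathcal S$ of $k+1$ unit spheres, the first of which is $\{\pm1\}$. The quadratic is nonnegative at $\alpha=0$, and the uncertainty set contains the unit ball. Its constant, linear and quadratic parts therefore each have norm at most $\phi(x)$, so
$$\|M(x)\|\le2\phi(x). \tag{6}$$

*The relaxation.* Let $\eta=c\varepsilon$, $\delta=\eta^{k+3}$ and $\ell=\lceil\delta^{-2}\rceil$. Take a family of $O(\ell^2p^2)$ matrices $\Phi\in\mathbb R^{\ell\times(p+1)}$ whose entries, for a uniformly chosen member, are four-wise independent and uniform on $\{\pm\ell^{-1/2}\}$ [19]. They satisfy
$$\mathbb E\,\Phi^T\Phi=I,\qquad \mathbb E\big(v^T(\Phi^T\Phi-I)w\big)^2\le2\|v\|^2\|w\|^2/\ell. \tag{7}$$
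Let $\mathcal Z$ be a $\delta$-net of the ball of radius $1/\delta$ in $\mathbb R^\ell$, with at most $(3/\delta^2)^\ell$ points.

Define $\mathcal Y$ as the set of matrices $Y$ that admit, for each $\Phi$ separately, a decomposition $Y=\sum_zY_z$ over $z\in\mathcal Z\cup\{\infty\}$ with the following properties. Each of the $k+1$ diagonal blocks of $Y_z$ has trace $\mu_z$, and
$$\begin{bmatrix}\mu_z&a_z^T\\a_z&Y_z\end{bmatrix}\succeq0,\qquad\sum_z\mu_z=1,\qquad \mathrm{Tr}(\Phi Y_\infty\Phi^T)\ge\mu_\infty/\delta^2,$$
$$\mathrm{Tr}(\Phi Y_z\Phi^T)-2z^T\Phi a_z+\mu_z\|z\|^2\le\delta^2\mu_z\qquad(z\in\mathcal Z).$$
The set $\mathcal Y$ contains $\zeta\zeta^T$ for every $\zeta\in\mathcal S$: put all the weight on a net point near $\Phi\zeta$, or on $\infty$ if $\|\Phi\zeta\|>1/\delta$.

Let $h(M)=\max_{Y\in\mathcal Y}\mathrm{Tr}(MY)$. The PSD variables of this program have fixed total trace, so its dual is strictly feasible and gives an SDP formulation of $h$. The function $h$ is monotone in the PSD order. Adding $M+K\succeq G(x)^TG(x)$ by a Schur complement thus gives a formulation of $\psi(x)=h(M(x))\ge\phi(x)$ of the stated size. By (6), it remains to show that every $Y\in\mathcal Y$ is within $O(\eta)$, in trace norm, of $\mathbb E\,\zeta\zeta^T$ for some random $\zeta\in\mathcal S$.

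*Choice of $\Phi$.* Let $v_1,\dots,v_r$ be orthonormal eigenvectors for the eigenvalues of $Y$ that exceed $\delta$. Since $\mathrm{Tr}\,Y=k+1$, we have $r=O(1/\delta)$. By (7) and Markov's inequality, some $\Phi$ satisfies
$$\mathrm{Tr}(\Phi Y\Phi^T)=O(1),\qquad\sum_j\|\Phi v_j\|^2=O(1/\delta),\qquad\sum_j\|Y^{1/2}(\Phi^T\Phi-I)v_j\|^2=O(\delta).$$
Use the decomposition for this $\Phi$, and discard the terms with $\mu_z=0$, which vanish. Then $\mu_\infty=O(\delta^2)$.

Put $\Sigma_z=Y_z-a_za_z^T/\mu_z$ and $\Sigma=\sum_{z\in\mathcal Z}\Sigma_z$. The constraints give $0\preceq\Sigma\preceq Y$ and $\mathrm{Tr}(\Phi\Sigma\Phi^T)\le\delta^2$. Splitting $v_j=(I-\Phi^T\Phi)v_j+\Phi^T\Phi v_j$, we obtain $\sum_jv_j^T\Sigma v_j=O(\delta)$. On the orthogonal complement of the $v_j$, the form $\Sigma$ is at most $\delta I$. Hence $\|\Sigma\|=O(\delta)$.

*Rounding.* The block traces of $\Sigma_z/\mu_z$ lie in $[0,1]$. Divide the indices $z\in\mathcal Z$ into $O(\eta^{-k-1})$ classes, within each of which these traces vary by at most $\eta$. For a class $J$, let $\mu_J$ and $\Sigma_J$ be the sums of $\mu_z$ and $\Sigma_z$ over $J$.

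Draw $z$ with probability $\mu_z$. If $z=\infty$, set $\xi=0$. If $z\in J$, draw $\xi$ from the Gaussian law with mean $a_z/\mu_z$ and covariance $\Sigma_J/\mu_J$. Then $\mathbb E\,\xi\xi^T=Y-Y_\infty$.

Given $z\in J$, each $\|\xi_i\|^2$ has mean within $\eta$ of $1$ and variance at most $6\|\Sigma_J\|/\mu_J$. Since $\|\Sigma_J\|\le\|\Sigma\|$,
$$\mathbb E(\|\xi_i\|^2-1)^2=O(\eta^2+\eta^{-k-1}\delta+\delta^2)=O(\eta^2).$$
A nearest point $\zeta\in\mathcal S$ to $\xi$ therefore satisfies $\mathbb E\|\zeta-\xi\|^2=O(\eta^2)$. It follows that $Y-\mathbb E\,\zeta\zeta^T$ has trace norm $O(\eta)$, as required. □

**Remark 4.** For fixed $k\ge\nu$, Theorems 2 and 3 show that the worst-case size needed for relative error $\varepsilon$ is $\exp(\varepsilon^{-\Theta(1)})$, up to factors polynomial in the dimensions. In particular, no family of formulations has size polynomial in both the dimensions and $1/\varepsilon$.

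## 5. Multiple-Output Robust Least Squares Estimation

In this section there are only two perturbations, one of the data matrix and one of the outputs. The unknown $\Theta$ and the output $Y$ are matrices, and the cost is
$$\phi(\Theta)=\max_{\|Z_1\|\le1,\ \|Z_2\|\le1}\big\|(Y+L_2Z_2R_2)-(H+L_1Z_1R_1)\Theta\big\|, \tag{8}$$
where the known matrices $L_i$ and $R_i$ describe the structure.

A residual matrix $E$ satisfies $\|E\|\le\gamma$ if and only if $\left[\begin{smallmatrix}\gamma I&E\\E^H&\gamma I\end{smallmatrix}\right]\succeq0$. For complex perturbations, [3, Proposition 1] therefore gives an exact formulation of (8) whose size is linear in the dimensions. The real problem behaves differently.

**Theorem 4.** *For all sufficiently large $N$, there is a real instance of (8) with $H=I_{3N}$ and $Z_1,Z_2\in\mathbb R^{N\times N}$ for which every SDP formulation of relative error $N^{-3}$ has size at least $\exp(N^{1/600})$.*

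**Proof of Theorem 4.** Take $Y=0\in\mathbb R^{3N\times3N}$, $L_i=P_i^T$ and $R_1=R_2=P_3$. Then $\phi(\Theta)$ is the maximum, over unit vectors $u$ and $v$, of
$$g_\Theta(u,v)=u^T\Theta v+\|u_1\|\|(\Theta v)_3\|+\|u_2\|\|v_3\| .$$
Write $u_i=\bar u_i\zeta_i$ and $v_i=\bar v_i\zeta_i'$, with $\bar u_i,\bar v_i\ge0$ and unit vectors $\zeta_i,\zeta_i'$. At $\Theta=I$,
$$g_I(u,v)=\bar u^TK\bar v-\frac12\sum_{i=1}^3\bar u_i\bar v_i\|\zeta_i-\zeta_i'\|^2,\qquad K=\begin{bmatrix}1&0&1\\0&1&1\\0&0&1\end{bmatrix}.$$

The matrix $KK^T$ has positive entries. Hence the largest singular value of $K$ is simple, with positive left and right unit singular vectors $a$ and $b$. The spectral gap gives
$$\|K\|-\bar u^TK\bar v\ge c\big(\|\bar u-a\|^2+\|\bar v-b\|^2\big).$$
Consequently, $g_I$ attains its maximum $\|K\|$ on the set
$$\Omega=\big\{\big((a_i\zeta_i)_i,\ (b_i\zeta_i)_i\big):\zeta\in\mathcal M\big\},$$
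and $g_I\le\|K\|-cr^2$ at distance $r$ from $\Omega$.

Let $D_1=\mathrm{diag}(a_1,a_2,a_1+a_3)\otimes I_N$ and $D_2=\mathrm{diag}(b_1,b_2,b_3)\otimes I_N$. For symmetric $X$ with $\|X\|\le1$ and small $\mu>0$, put $\Theta=I+\mu D_1^{-1}XD_2^{-1}$. At distance $r$ from the point of $\Omega$ given by $\zeta$,
$$g_\Theta-g_I=\mu\,\zeta^TX\zeta+O(\mu r+\mu^2).$$
For $r\le b_3/2$, this follows by expanding $\|(\Theta v)_3\|$ around $v_3$. For larger $r$, it holds because both $g_\Theta-g_I$ and $\mu\,\zeta^TX\zeta$ are $O(\mu)$.

Thus $\phi(\Theta)=\|K\|+\mu\sigma(X)+O(\mu^2)$. With $\mu=1/N$, a formulation of relative error $N^{-3}$ yields a formulation within $O(1/N)$ of $\sigma$, and Theorem 1 applies. □

## 6. Conclusion

We have shown that the gap between real and complex data noted in [3] is a limitation of SDP formulations in general. Two real blocks in a robust matrix inequality, two real perturbations in multiple-output LS under the spectral norm, or three in single-output LS can force size $\exp(N^c)$ at inverse polynomial accuracy. All these worst-case costs can be evaluated in polynomial time. For single-output LS, any fixed number of perturbations and any fixed accuracy can be handled by an SDP of polynomial size. It remains open whether the dependence on the accuracy can be made polynomial for a single output and exactly two real or three complex perturbations.

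## Appendix A. Proof of Theorem 1

The proof depends on a proposition about noise of low rank. For a random symmetric matrix $F$ of order $s$, write
$$\|F\|_{L^1}=\mathbb E\,\mathrm{Tr}|F|,\qquad \|F\|_{L^2}^2=\mathbb E\|F\|_F^2,$$
so that $\|F\|_{L^1}\le\sqrt s\,\|F\|_{L^2}$. We call $S(u,W)$ a *sum of squares of degree $d$* if, for each $W$, it is a finite sum of squares of symmetric matrix polynomials in $u$ of degree at most $d$.

**Proposition 1.** *For every integer $L\ge1$, there are a number $\rho\in[1/2,1]$ and a finitely supported random vector $b\in\mathbb R^{48L^2}$, with $\rho^2+\|b\|^2=1$, that have the following property. Let $D$ and $s$ be arbitrary, and let $B$ be a measurable function from $\mathbb R^D$ to the real symmetric matrices of order $s$, with $0\preceq B\preceq I$. Then there is a sum of squares $S(u,W)$ of degree $3456L^6$ such that*
$$\big\|\mathbb E_b\,B(\rho u+Wb)-S(u,W)\big\|_{L^1}\le9Lse^{-L},$$
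*where $u\in\mathbb R^D$ and $W\in\mathbb R^{D\times48L^2}$ have independent standard Gaussian entries.*

**Proof of Proposition 1.** Put $\delta=e^{-L}$. The functions of $u$ below may also depend on Gaussian matrices introduced earlier, and all norms average over these as well. Let $F=\sum_jF_j$ be the decomposition by Hermite degree in $u$. For $r\in[-1,1]$, let $T_rF=\sum_jr^jF_j$. This operator averages over a Gaussian vector with correlation $r$ to $u$, so it contracts $\|\cdot\|_{L^1}$ [20].

*The noise operator.* For $0<t\le1/2$, define
$$(\mathcal N_tF)(u,V)=\mathbb E_\beta\,F\big(\sqrt{1-t}\,u+\sqrt t\,V\beta\big).$$
Here $V$ is a new standard Gaussian matrix with $24L$ columns, and $\beta$ is uniform on $\{\pm1\}^{24L}/\sqrt{24L}$. For each $\beta$, the argument of $F$ is a standard Gaussian vector. Thus $\mathcal N_t$ preserves expected traces and contracts both norms. It also maps sums of squares of degree $d$ to sums of squares of degree $d$.

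For independent copies $\beta$ and $\beta'$, the two arguments have correlation $r=1-t+t\beta^T\beta'\in[0,1]$. Therefore
$$\|\mathcal N_tF\|_{L^2}^2=\sum_j\mathbb E[r^j]\,\|F_j\|_{L^2}^2 .$$
Jensen's inequality gives $\mathbb E[r^j]\ge(1-t)^j$, and hence
$$\|\mathcal N_tF\|_{L^2}^2\ge\langle F,T_{1-t}F\rangle_{L^2}. \tag{A.1}$$
Hoeffding's inequality gives $\Pr(\beta^T\beta'>1/2)\le e^{-3L}$. For $j\ge6L/t$, it follows that $\mathbb E[r^j]\le2e^{-3L}\le\delta^2$. Consequently,
$$\|\mathcal N_tF-\mathcal N_tF_{\le6L/t}\|_{L^2}\le\delta\|F\|_{L^2}, \tag{A.2}$$
and $\mathcal N_tF_{\le6L/t}$ is a polynomial in $u$ of degree at most $6L/t$.

*Extraction of one square.* Set
$$t_1=\frac1{2L},\qquad\ell=12L^2,\qquad t_2=\frac1{4L\ell^2},\qquad d=\frac{6L}{t_2}=3456L^6,\qquad T=T_{1-t_2}.$$
Suppose that $0\preceq B^{(j)}\preceq I$, and let $\mu_j=\mathbb E\,\mathrm{Tr}\,B^{(j)}$. Define
$$Q=\mathcal N_{t_1}B^{(j)},\qquad G=\mathcal N_{t_2}(Q^{1/2}),\qquad B^{(j+1)}=\mathcal N_{t_2}Q-G^2 .$$
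The last expression is a matrix variance, so $0\preceq B^{(j+1)}\preceq I$. We claim that
$$\mu_{j+1}\le\mu_j/4+4Ls\delta. \tag{A.3}$$

By (A.2), there is a polynomial $P$ in $u$ of degree at most $\ell$ with $\|Q-P\|_{L^1}\le s\delta$. The map $r\mapsto T_rP$ is a polynomial of degree at most $\ell$, and its $L^1$ norm is at most $\|P\|_{L^1}$ on $[-1,1]$. Markov's inequality for derivatives of polynomials extends to normed spaces by duality; see [21] for this use of it. It gives $\|P-TP\|_{L^1}\le t_2\ell^2\|P\|_{L^1}$, and so
$$\|Q-TQ\|_{L^1}\le\frac{\mu_j+s\delta}{4L}+2s\delta. \tag{A.4}$$

We transfer this estimate to $Q^{1/2}$ by an inequality of Stroock–Varopoulos type. For $x,y>0$, the Cauchy–Schwarz inequality gives $(\sqrt x-\sqrt y)^2\le\frac14(x-y)(\log x-\log y)$. Apply it to $x+\delta$ and $y+\delta$, and use $0\le\sqrt{x+\delta}-\sqrt x\le\sqrt\delta$. With $\chi(x)=\log(1+x/\delta)$, we obtain
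$$(\sqrt x-\sqrt y)^2\le\tfrac12(x-y)(\chi(x)-\chi(y))+2\delta\qquad(x,y\ge0).$$
Given PSD matrices $Q$ and $Q'$, sum this over all pairs of their eigenvalues, weighted by the squared inner products of the corresponding eigenvectors. The weights add up to $s$, so
$$\|Q^{1/2}-Q'^{1/2}\|_F^2\le\tfrac12\mathrm{Tr}\big[(Q-Q')(\chi(Q)-\chi(Q'))\big]+2s\delta .$$

Now take $Q=Q(u)$ and $Q'=Q(u')$, where $u$ and $u'$ have correlation $1-t_2$ and the other variables are shared. By (A.1) and the exchangeability of $u$ and $u'$,
$$\begin{aligned}
\mu_{j+1}&=\|Q^{1/2}\|_{L^2}^2-\|G\|_{L^2}^2\le\tfrac12\mathbb E\|Q^{1/2}-Q'^{1/2}\|_F^2\\
&\le\tfrac12\mathbb E\,\mathrm{Tr}\big[(Q-TQ)\chi(Q)\big]+s\delta\le L\|Q-TQ\|_{L^1}+s\delta .
\end{aligned}$$
The last step uses $\|\chi(Q)\|\le\log(1+e^L)\le2L$. Together with (A.4), this proves (A.3).

A second application of (A.2) gives a symmetric matrix polynomial $\hat G$ in $u$, of degree at most $d$, with $\|G-\hat G\|_{L^2}\le\delta\sqrt s$. Both $G$ and $\hat G$ have $L^2$ norm at most $\sqrt s$. Writing $\mathcal N=\mathcal N_{t_2}\mathcal N_{t_1}$, we conclude that
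$$\|\mathcal NB^{(j)}-\hat G^2-B^{(j+1)}\|_{L^1}=\|G^2-\hat G^2\|_{L^1}\le2s\delta. \tag{A.5}$$

*Iteration.* Start with $B^{(0)}=B$ and perform $L$ rounds. By (A.3),
$$\mu_L\le4^{-L}s+6Ls\delta\le7Ls\delta .$$
Later applications of $\mathcal N$ keep the extracted squares as sums of squares of degree $d$, and they do not enlarge the errors in (A.5). Hence $\mathcal N^LB$ is within $9Ls\delta$ of a sum of squares of degree $d$.

Finally, $\mathcal N^LB=\mathbb E_b\,B(\rho u+Wb)$, where $W$ collects the $2L$ Gaussian matrices and $b$ collects the correspondingly scaled sign vectors. Each substitution preserves the sum of the squared coefficients, so $\rho^2+\|b\|^2=1$. Moreover, $\rho^2=((1-t_1)(1-t_2))^L\ge1/4$. □

We now prove Theorem 1. Put $\varepsilon=N^{-1/3}$, and suppose that a formulation of size less than $\exp(N^{1/600})$ exists. Apply Lemma 1 to a finite $\varepsilon$-net $\mathcal M_0$ of $\mathcal M$.

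Identify $\mathbb F^{\nu N}$ with $\mathbb R^D$, and put $\omega=\sqrt{D/\nu}$. For $\xi\in\mathbb R^D$, let $\pi(\xi)$ be the point of $\mathcal M_0$ nearest to $\xi/\omega$, with ties broken in a fixed order. Apply Proposition 1 to $B\circ\pi$ with $L=\lceil3N^{1/600}\rceil$, obtaining $\rho$, $b$ and $S$. We regard $W$ as a stack of matrices $W_i\in\mathbb F^{N\times48L^2}$.

*Embedding of the curve.* Let $U_1,\dots,U_\nu\in\mathbb F^{N\times4}$ be independent of $W$ and have independent standard Gaussian real coordinates. Using Lemma 2, define
$$u(\theta)=\big(U_iE_iv(\theta)\big)_{i=1}^\nu .$$
By (3), for each $\theta$ this is a standard Gaussian vector in $\mathbb R^D$, independent of $W$. By Proposition 1, Fubini's theorem and Markov's inequality, with probability at least $2/3$,
$$\frac1{2\pi}\int_0^{2\pi}\mathrm{Tr}\big|\mathbb E_b\,B(\pi(\rho u(\theta)+Wb))-S(u(\theta),W)\big|\,d\theta\le27Ls'e^{-L}. \tag{A.6}$$

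The matrices $\Gamma_i=[U_i\ \ W_i]/\omega$ have $N$ rows and $O(L^2)=o(\varepsilon^2N)$ columns. With probability tending to one, all their singular values lie in $[1-\varepsilon,1+\varepsilon]$ [22]. Fix a realization for which this property and (A.6) both hold.

*The quadratic form.* Define the $\mathbb F$-linear map
$$J(v,\beta)=\left(\Gamma_i\begin{bmatrix}\rho E_iv\\\beta\end{bmatrix}\right)_{i=1}^\nu,\qquad v\in\mathbb F^4,\ \beta\in\mathbb F^{48L^2}.$$
Its singular values are bounded above and below by positive absolute constants. Every $\zeta\in\mathbb F^{\nu N}$ can be written uniquely as $\zeta=J(v,\beta)+e$, with $e$ orthogonal to the range of $J$. Put $\eta=\varepsilon^{5/6}$, and define the Hermitian matrix $X$ by
$$\zeta^HX\zeta=-\eta f(v)-\|e\|^2 .$$
For large $N$, we have $\|X\|\le1$.

If $\zeta\in\mathcal M$, then $v$, $\beta$ and $e$ are bounded by absolute constants, and
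$$\rho^2\|E_iv\|^2+\|\beta\|^2=1+O(\|e\|+\varepsilon)\qquad\text{for every }i .$$
The term $\|\beta\|^2$ cancels when two of these equations are subtracted. Hence (4) gives
$$\zeta^HX\zeta\le C\eta(\|e\|+\varepsilon)^{1/3}-\|e\|^2\le C\eta^{6/5}+C\eta\varepsilon^{1/3}\le C\varepsilon .$$
Thus $\sigma(X)\le C\varepsilon$.

On the other hand, $\rho u(\theta)+Wb=\omega J(v(\theta),b)$. Since $\rho^2+\|b\|^2=1$, every block of $J(v(\theta),b)$ has norm within $\varepsilon$ of $1$. The point $\zeta=\pi(\rho u(\theta)+Wb)$ is therefore within $3\varepsilon$ of $J(v(\theta),b)$, and
$$\zeta^HX\zeta=-\eta(1-\cos\theta)+O(\varepsilon).$$
Taking $\theta=0$ shows that $\sigma(X)\ge-C\varepsilon$. Lemma 1 now gives,​ uniformly in $\theta$ and $b$,
$$\mathrm{Tr}\big(A(X)\,B(\pi(\rho u(\theta)+Wb))\big)=\eta(1-\cos\theta)+O(\varepsilon). \tag{A.7}$$

*The contradiction.* For the fixed $W$, write $S(u,W)=\sum_jS_j(u)^2$, with symmetric matrix polynomials $S_j$. Let $g(\theta)$ list the entries of all the matrices $\eta^{-1/2}A(X)^{1/2}S_j(u(\theta))$. Then
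$$\|g(\theta)\|^2=\eta^{-1}\mathrm{Tr}\big(A(X)S(u(\theta),W)\big).$$
The function $g$ is a trigonometric polynomial of degree $O(L^6)$. Since $v'(0)=0$, we have $u'(0)=0$, and therefore $g'(0)=0$.

Average (A.7) over $b$, and use (A.6) together with $\|A(X)\|\le Cs'$. This gives
$$\frac1{2\pi}\int_0^{2\pi}\big|\|g(\theta)\|^2-(1-\cos\theta)\big|\,d\theta\le\frac C\eta\big(\varepsilon+Ls'^2e^{-L}\big)\le C\varepsilon^{1/6}=CN^{-1/18},$$
because $s'\le2\exp(N^{1/600})$ for large $N$. By Lemma 3, the left side is at least $cL^{-30}\ge cN^{-1/20}$. These two bounds are incompatible for large $N$, which proves Theorem 1. □
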